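# A Rate–Distortion Function for Learning Time-Invariant Labelings of Ergodic Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that maps $d$ symbols of an ergodic source with entropy rate $H$ to $n$ labels can be learned from about $2^{dH}$ examples, by memorizing the typical set. We ask what changes when the labels, like the source, are time invariant. Suppose the input determines the output block except with probability $\delta$. For every known ergodic source, we show that block error $\Delta\in[\delta,1)$ is asymptotically attainable with $m$ labeled examples, where
$$\log_2 m=H\Big(d-n+\frac{2\delta}{\delta+\Delta}\,n\Big)_++o(n),$$
and we construct a source for which this is optimal. We also determine the small-error behavior for memoryless sources and treat noisy labels. If the source is unknown and no unlabeled data are available, the whole saving can be lost.

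## 1. Introduction

Learning systems for signals are usually trained on segments. The system reads $d$ consecutive input symbols and returns $n$ consecutive labels. Ground truth is often the scarce resource, so we want to know how many labeled segments are needed.

Pereg [1] approached this question through the asymptotic equipartition property (AEP). An ergodic source has about $2^{dH}$ typical input words, and a training set that covers them suffices for a deterministic target. She defined a learning rate $R$ by $m=2^{nR}$ and left its connection with rate–distortion theory open. On this scale her bound is a step function, and the required $2^{dH}$ examples do not depend on $n$. The argument uses the stationarity of the input but not that of the labels.

The count $2^{dH}$ also governs empirical block distributions [2]. Known gains from a finite symmetry group in kernel methods are at most of the order of the group size [3,4], which for shifts leaves the exponent unchanged. Larger gains are known when the target is assumed to be local [5]. Rate–distortion arguments have been used to bound sample complexity in other models [6,7]. To our knowledge, the effect of time invariance alone on the learning rate has not been studied.

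In this work we determine that effect, with no locality or mixing assumption. One case is elementary. If every input word is possible and determines its output exactly, the labeling is a sliding-block code of width $d-n+1$. This fails once some inputs are ambiguous or some words are forbidden. We replace it with a dictionary of words that can be spliced into the input, and control the error with a maximal inequality.

Two ideas are borrowed. Using agreement between two views to save labels comes from co-training [8]. The fact that certificates of different values cannot coexist is standard in query complexity [9].

## 2. Background

Intervals consist of integers, $y_I$ is the restriction of $y$ to $I$, and logarithms are binary. A source is a stationary ergodic process $Y=(Y_i)_{i\in\mathbb Z}$ on a finite alphabet $\mathcal Y$, with law $\mu$ and entropy rate $H>0$.

**Theorem 1** (AEP [10]). *Almost surely, $-k^{-1}\log\mu(Y_{[0,k)})\to H$.*

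For an interval $\Omega$ of length $O(n)$, let $T$ be the set of words $y$ on $\Omega$ such that
$$\big|-\log\mu(y_I)-|I|H\big|\le\epsilon n\qquad\text{for every interval } I\subset\Omega. \tag{1}$$
Then $\mu(T)\to1$ for each $\epsilon>0$. Indeed, Theorem 1 handles the intervals with endpoints in a fine grid of bounded size, and $-\log\mu(y_I)$ is monotone in $I$. The words of $T$ have at most $2^{|I|H+\epsilon n}$ distinct restrictions to $I$.

Typical words rarely contain a repeated subword of length $r=\Theta(n)$. Such a word is determined by the two positions and by the parts before and after the second occurrence. These words therefore have total probability at most
$$|\Omega|^2\,2^{-rH+3\epsilon n}, \tag{2}$$
which tends to zero for small $\epsilon$.

We also need a classical form of the Hardy–Littlewood inequality; see [11].

**Theorem 2** (maximal inequality). *Let $E\subset\mathbb Z$ be a stationary random set and $0<\tau\le1$. Let $E_\tau$ be the union of the intervals $I$ with $|I|\le n$ and $|I\cap E|\ge\tau|I|$. Then $\Pr[0\in E_\tau]\le(2/\tau-1)\Pr[0\in E]$.*

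To verify this, first take a finite set $F$ and cover $F_\tau$ by a minimal family of its defining intervals. No point lies in three of them, so $|F_\tau\setminus F|\le(1/\tau-1)\sum_I|I\cap F|\le2(1/\tau-1)|F|$. Now put $F=E\cap[-n,N+n]$, take expectations, divide by $N$, and let $N\to\infty$.

## 3. Time Invariance, Sample Complexity and Generalization Error

Fix a finite label alphabet $\mathcal X\supseteq\{0,1\}$. A *labeling* is an $\mathcal X$-valued process $X$ that is jointly stationary with $Y$. The learner receives $m=\lceil2^{nR}\rceil$ independent copies of $(Y_{[0,d)},X_{[0,n)})$, where $R>0$ and $d/n\to\kappa\in(0,\infty)$. The alignment of the two intervals is immaterial, because a shifted labeling is again a labeling.

The learner outputs a possibly randomized predictor $h$, whose generalization error is
$$\mathcal L(h)=\Pr\big[h(Y_{[0,d)})\ne X_{[0,n)}\big].$$
Upper bounds on this error apply to every loss in $[0,1]$ that vanishes on correct predictions.

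An input word of positive probability is *resolving* if the conditional law of the output block given that word is a point mass. The *ambiguity* of a labeling is the probability that the input is not resolving. Thus ambiguity at most $\delta$ means that the deterministic-target assumption of [1] holds on a set of inputs of probability at least $1-\delta$.

For $0<\delta<1$, define
$$D_n(R,\delta)=\inf_{\text{learners}}\ \sup_{\text{ambiguity}\le\delta}\ \mathbb E\,\mathcal L(h).$$
Until Theorem 6, the learner may depend on $\mu$. It is convenient to measure the rate by
$$t=R/H-(\kappa-1),$$
so that $t=0$ corresponds to $2^{(d-n)H}$ examples and $t=1$ to $2^{dH}$.

**Theorem 3** (sample size for time-invariant labelings). *For every source,*
$$\limsup_{n\to\infty}D_n(R,\delta)\le
\begin{cases}1,&t\le0,\\ \min\{1,(2/t-1)\delta\},&0<t<1,\\ \delta,&t\ge1.\end{cases} \tag{3}$$
*For every $H>0$ there is a source of entropy rate $H$ for which $D_n$ converges to the right-hand side, for all $\kappa$, $R$ and $\delta$.*

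The whole typical set is thus needed only to bring the error all the way down to $\delta$. For example, if $d=n$ and $\delta=0.01$, error $0.09$ is attainable at one fifth of the exponent in [1].

The extremal source carries a clock that can be read from short segments. The next result shows how much of (3) is forced on every source.

**Theorem 4** (sample size for an individual source). *Let $\kappa>1$. If $t\le0$, then $D_n\to1$ for every source. If $0<t<1$, put*
$$c=\max\Big\{\frac1t,\ \min\Big\{\frac2t-1,\ \frac{\kappa}{(2-\kappa)_+}\Big\}\Big\},$$
*where $\kappa/0=\infty$. Every source satisfies $\liminf_n D_n\ge1-e^{-c\delta}$. Every memoryless source satisfies $\limsup_nD_n\le(c+o(1))\delta$ as $\delta\to0$.*

Learning therefore begins at rate $(\kappa-1)H$ for every source. When $\kappa\ge2$, the coefficient $2/t-1$ is exact for every source as $\delta\to0$. When $1<\kappa<2$, the entropy rate does not determine the coefficient, and memoryless sources are the easiest. Their coefficient is constant for $2/\kappa-1\le t\le2-\kappa$. On this plateau, exponentially more data give no first-order improvement.

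With additive noise there may be no resolving words at all. Let $\tilde D_n(R,\delta)$ be the minimax error over the larger class of labelings for which some predictor has error at most $\delta$.

**Theorem 5** (sample size in a noisy environment). *For every source and $0<t\le1$,*
$$\limsup_{n\to\infty}\tilde D_n(R,\delta)\le8\delta/t.$$

Since $\tilde D_n\ge D_n$, Theorem 4 shows that for $\kappa>1$ the error is of order $\min\{1,\delta/t\}$ throughout $0<t<1$. For $d=n$, the noisy setting of [1], the error vanishes with $\delta$ at every positive learning rate.

**Theorem 6** (learning from an unknown source).

1. *A single learner, given neither $\mu$, $H$ nor $\delta$, attains (3) for every source under which all words have positive probability.*
2. *For an arbitrary source, (3) is attainable without knowledge of $\mu$, given $2^{nR'}$ independent unlabeled words of length $d+2n$ with $R'>(\kappa+2)H$.*
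3. *Let $\kappa\ge1$ and $R<\kappa H$. There is an alphabet on which every learner given only the labeled examples fails. Specifically, for some source of entropy rate $H$ and along some sequence of block lengths, there are labelings whose ambiguity tends to $0$ while the expected error tends to $1$.*

So the exponent $dH$ of [1] is optimal for purely supervised learning over all ergodic sources, and unlabeled data can reduce the number of labels exponentially.

*Definition 7* (learning rate–distortion function). Let $\mathcal R(\Delta)$ be the infimum of the rates $R>0$ for which $\limsup_nD_n(R,\delta)\le\Delta$ holds for every source of entropy rate $H$.

Theorem 3 gives
$$\mathcal R(\Delta)=H\Big(\kappa-1+\frac{2\delta}{\delta+\Delta}\Big)_+,\qquad\delta\le\Delta<1.$$
Theorems 3–6 are proved in the Appendices.

## 4. Conclusions and Discussion

Time invariance turns the step function given by the AEP into a continuous trade-off between learning rate and error. Pereg [1] suggested representing the typical set by a dictionary. The optimal learner here does use one, but it matches words of length about $d-n+tn$ in place of $d$.

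The results are minimax, so the worst labeling may change with $n$, and we make no claim of computational efficiency. We have not determined the exact constant in Theorem 5 or the full curve for memoryless sources at fixed $\delta$. Images also remain open, since our splicing argument uses the order of the line.

## Appendix A

**Proof of Theorem 3**

A shift $s$ is *resolved* in $y$ if $y_{[s,s+d)}$ is resolving. It then *certifies* a value of $X_u$ for each $u\in[s,s+n)$. The shifts relevant to the site $u$ form the interval $I_u=(u-n,u]$. Let $E$ be the set of unresolved shifts. Stationarity gives the following fact.

**(C)** In a word of positive probability, any two resolved shifts in $I_u$ certify the same value at $u$.

For a parameter $\tau\in(0,1)$, write throughout
$$w=\lceil\tau n\rceil,\qquad\ell=d-n+w,\qquad M_p=[p,p+\ell).$$

### Upper bound

Assume $t>0$, and fix $0<\tau<\min\{t,1\}$ with $\kappa-1+\tau>0$. Put $J=\lceil m/n^3\rceil$. Since $\lim\ell H/n<R$, we can choose $\epsilon>0$ with $J\ge2^{\ell H+5\epsilon n}$ for large $n$. All estimates below are uniform in the labeling.

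*Step 1: completing the input.* Let $\Omega=(-n,n+d)$. The learner extends each input, in training and in testing, to a word $y$ on $\Omega$ by sampling from the conditional law under $\mu$. The completed word has the law of $Y_\Omega$. If shift $0$ is resolved, the values it certifies are almost surely the true labels.

*Step 2: separated sites.* Say that $p$ *separates* $u$ in $y$ if there are resolved shifts $s,s'\in I_u$ with
$$s+d\le p+\ell,\qquad p\le s'.$$

Suppose $I_u$ contains a resolved shift $\sigma$, and the runs of unresolved shifts at its two ends have total length less than $\tau n$. Its extreme resolved shifts $s\le\sigma\le s'$ then satisfy $s'-s\ge n-w=d-\ell$. Hence $[s+d-\ell,s']$ meets $[\sigma,\sigma+d-\ell]$. Any $p$ in the intersection separates $u$ and has $M_p\subset[\sigma,\sigma+d)$.

In particular, if $0\notin E_\tau$, every $u\in[0,n)$ is separated by some $p\in[0,d-\ell]$. The event $0\notin E_\tau$ depends only on the word on $\Omega$.

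*Step 3: dictionaries.* For a word $z$ on $\Omega$ of positive probability, define two annotations:

- $\lambda_{p,u}(z)$ is the value certified at $u$ by a resolved $s\in I_u$ with $s+d\le p+\ell$;
- $\rho_{p,u}(z)$ is the value certified at $u$ by a resolved $s'\in I_u$ with $s'\ge p$.

An annotation is blank if there is no such shift. Both are well defined by (C). The first depends only on $z_{<p+\ell}$ and the second only on $z_{\ge p}$.

Let $\mathcal A$ be a set of positive-probability words on $\Omega$ with $\mu(\mathcal A)\to1$, for instance all of them. A *dictionary* is a list of $J$ words on $\Omega$, each with an arbitrary array of annotations indexed by $p\in[0,d-\ell]$ and $u\in[0,n)$.

Consider an entry $z$ with $z_{M_p}=y_{M_p}$. It is a *left match* at $p$ if the splice $z_{<p}\,y_{\ge p}$ lies in $\mathcal A$, and a *right match* if $y_{<p}\,z_{\ge p}$ does. The dictionary *proposes* $x$ at $u$ if, for some $p$, a left match has $\lambda_{p,u}=x$ and a right match has $\rho_{p,u}=x$. Its predictor outputs the proposed value when there is exactly one, and $0$ otherwise.

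*Step 4: no wrong value is proposed.* Suppose the entries have positive probability and correct annotations. Let $p^*$ separate $u$ in $y$, and let $x^*$ be the value certified in $y$. Suppose $x$ is proposed through $p$.

If $p\le p^*$, consider the splice for the left match $z$. It agrees with $z$ before $p+\ell$, so it contains a window certifying $x$. It agrees with $y$ from $p^*$ onward, so it contains a window certifying $x^*$. By (C), $x=x^*$.

If $p\ge p^*$, the splice for the right match agrees with $y$ before $p^*+\ell$ and with the entry from $p$ onward. Again $x=x^*$.

*Step 5: the correct value is proposed.* Draw the $J$ entries independently from $\mu$ and annotate them correctly. Fix $p,u$, and write $y=(y^-,y^0,y^+)$, with $y^0$ on $M_p$ and $y^-$ of length $k$. For $y\in\mathcal A\cap T$, let
$$S(y)=\{v:(v,y^0,y^+)\in\mathcal A\cap T,\ \ \lambda_{p,u}(v,y^0,y^+)=\lambda_{p,u}(y)\}.$$
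Group the words by $(y^0,y^+)$ and by their annotation. By (1), those with $|S(y)|<2^{kH-3\epsilon n}$ have total probability at most
$$(|\mathcal X|+1)\,2^{(|\Omega|-k)H+\epsilon n}\,2^{kH-3\epsilon n}\,2^{-|\Omega|H+\epsilon n}=(|\mathcal X|+1)2^{-\epsilon n}.$$

For any other $y\in\mathcal A\cap T$, a random entry begins with $(v,y^0)$ for some $v\in S(y)$ with probability at least
$$2^{kH-3\epsilon n}\,2^{-(k+\ell)H-\epsilon n}=2^{-\ell H-4\epsilon n}.$$
Such an entry is a left match with the same annotation as $y$. It is missing from the dictionary with probability at most $\exp(-2^{\epsilon n})$. The same argument applies on the right.

There are $O(n^2)$ pairs $(p,u)$. So with probability $1-o(1)$, the certified value is proposed at every site separated by some $p\in[0,d-\ell]$. By Steps 1, 2 and 4 and Theorem 2, some dictionary has error at most $(2/\tau-1)\delta+o(1)$.

*Step 6: learning.* Each entry takes $O(n^2)$ bits, so the number $N$ of dictionaries satisfies $\log N=O(m/n)$. By Hoeffding's inequality, minimizing the empirical risk over them gives expected excess error $O(\sqrt{\log N/m})=o(1)$. Letting $\tau\uparrow\min\{t,1\}$ proves (3).

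### Lower bound

*Random labelings.* Suppose $t<1$, fix $\max\{t,0\}<\tau<1$, and put $L=\lceil\sqrt n\rceil$. Let $B$ be a source of entropy rate $H$, together with a jointly stationary set of sites called *anchors*. Draw independent uniformly random tables $\varphi^-,\varphi^+$ from $\ell$-words to $\{0,1\}^L$. Each anchor $a$ writes two strings:

| String | Written in the slot |
|---|---|
| $\varphi^-(B_{[a,a+\ell)})$ | $[a+w,\ a+w+L)$ |
| $\varphi^+(B_{[a+n,a+n+\ell)})$ | $[a+n-L,\ a+n)$ |

Overlapping strings are added modulo 2, and all other labels are $0$. Each choice of tables gives a labeling. Three properties hold.

**(P1)** If $s\notin(a-L,a+w+L)$ and the output block at $s$ meets a slot of $a$, then the input window at $s$ contains the word used for that slot.

**(P2)** The output block contains the whole first slot for $n-L+1$ consecutive shifts. It contains at least one whole slot for $2n-w-2L+1$ consecutive shifts.

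**(P3)** Averaged over the tables, the probability that the test block contains a whole slot and is predicted correctly is $o(1)$, for every learner.

The first two follow by comparing endpoints. For (P3), all words that can affect an example lie in a fixed interval of length $O(n)$. By (1) and (2), with probability $1-o(1)$ the test sequence is typical there and its $\ell$-subwords are distinct. The probability that one of these subwords also occurs in the corresponding interval of a training sequence is $O(n^2m\,2^{-\ell H+\epsilon n})$. This is $o(1)$ for small $\epsilon$, because $\tau>t$.

Outside these events, condition on all source sequences and anchors. The table entry for the slot is uniform and is used nowhere else. The prediction is therefore correct with probability at most $2^{-L}$.

*A source with a clock.* For $j\ge4$, choose a prime $q_j\in(2^j,2^{j+1})$ and independent uniform phases $\theta_j\in\mathbb Z/q_j^2\mathbb Z$. At each site $i$ with $q_j\mid\theta_j+i$, start a *header* of scale $j$. It consists of an opening bracket, the residue $\theta_j+i$ modulo $q_j^2$ in $2j+2$ bits, and a closing bracket.

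By the Borel–Cantelli lemma, each site lies in finitely many headers. Let $C_i$ be the symbol written at $i$ by the header of highest scale, or a blank if there is none. A visible header can be interrupted only by an opening bracket. Hence every visible pattern "opening bracket, bits, closing bracket" is an intact header, and it reveals its scale and that scale's phase.

Let $B$ be an independent memoryless source of entropy $H$, and put $Y=(B,C)$. The phases form an ergodic rotation, which has zero entropy. So $Y$ is ergodic with entropy rate $H$.

Given $n$, choose $j$ with $q_j=\Theta(n^{2/3})$. The input window contains a header of scale $j$. The first one is damaged with probability at most $\sum_{i>j}2(2i+4)/q_i=o(1)$. Thus the window reveals $\theta_j$ with probability $1-o(1)$.

For a spacing $Q=\Theta(n)$, let the anchors be the sites $a$ with
$$(\theta_j+a)\bmod q_j^2\in\{0,Q,\dots,(\lfloor q_j^2/Q\rfloor-1)Q\}. \tag{4}$$
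They are at least $Q$ apart and have density $(1-o(1))/Q$.

Fix $0<\delta'<\delta$ and take $Q=\lceil n\max\{\tau/\delta',\,2-\tau\}\rceil$. By (P1), the ambiguity is at most $(w+2L)/Q+o(1)\le\delta$ for large $n$. The intervals in (P2) are disjoint for distinct anchors, so (P3) gives
$$\liminf_nD_n\ge\frac{2-\tau}{\max\{\tau/\delta',\,2-\tau\}}=\min\{1,(2/\tau-1)\delta'\}.$$
Let $\delta'\uparrow\delta$ and $\tau\downarrow\max\{t,0\}$.

For $t\ge1$, take $Q=\lceil n/\delta'\rceil$ and fill one slot per anchor with fresh fair bits independent of $Y$. Both the ambiguity and the least possible error tend to $\delta'$. ∎

## Appendix B

**Proof of Theorem 4**

### Lower bound

Use the random labelings of Appendix A with $B=Y$, in one of two versions.

- Keep only the first slot. Set $\beta=1$ and $K_a=[a+w+L,a+\ell)$.
- Keep both slots and require $\tau>2-\kappa$. Set $\beta=2-\tau$ and $K_a=[a+n,a+\ell)$.

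In both versions, $r=|K_a|=\Theta(n)$. Also, $K_a$ lies in the input window of every shift whose output block meets a slot of $a$.

Fix $0<\nu<\delta/\tau$. Form a set $\mathcal M$ by including each $r$-word of probability at most $2^{-rH/2}$ independently with probability $\nu/n$. Declare $a$ an anchor when $Y_{K_a}\in\mathcal M$. Every window then identifies all anchors that affect its output block.

By (P1), the ambiguity is at most $(w+2L)\mu(\mathcal M)$. Chebyshev's inequality gives $n\mu(\mathcal M)\to\nu$ in probability. So the ambiguity is at most $\delta$ with probability $1-o(1)$ over $\mathcal M$.

By (1) and (2), the relevant $r$-subwords of the test sequence are eligible and distinct with probability $1-o(1)$. Given such a sequence, the relevant sites are anchors independently with probability $\nu/n$. Properties (P2) and (P3) give
$$\liminf_nD_n\ge1-e^{-\nu\beta}.$$
Let $\nu\uparrow\delta/\tau$. Then let $\tau\downarrow\max\{t,0\}$ in the first version and, when $t>0$, let $\tau\downarrow\max\{t,2-\kappa\}$ in the second. This proves both lower bounds.

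### Upper bound for memoryless sources

In view of (3), it suffices to obtain the coefficient $\max\{1/t,\kappa/(2-\kappa)\}$ for $1<\kappa<2$. Discard letters of probability zero, so that every splice is possible. Fix $0<\tau<t$.

*The rule.* We now allow every $p$ with $M_p\subset\Omega$. A word on $M_p$ *offers* $x$ at $u$ if it has an extension with $\lambda_{p,u}=x$ and an extension with $\rho_{p,u}=x$. Consider the rule that completes the input and outputs at each site a value offered by some $\ell$-subword.

There are at most $2^{\ell H+\epsilon n}$ words of length $\ell$ with probability at least $2^{-\ell H-\epsilon n}$. Their offers can be tabulated with $O(n^2)$ bits each. By (1) and Step 6, a learner can match the error of this rule up to $o(1)$.

If $u$ is separated in $y$, the certified value is offered, and by Step 4 no other value is. There is a second situation in which this holds. Call a shift $\sigma$ *ordinary* if its window has an extension $y'$ with $\sigma\notin E_\tau(y')$. Such a shift is resolved. We claim that if $\sigma\in I_u$ is ordinary, then its certified value $x^*$ is the unique value offered at $u$.

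Step 2, applied to $y'$, gives a subword inside window $\sigma$ that offers $x^*$. Now suppose $y_{M_p}$ offers $x$.

- If $\sigma+d\le p+\ell$, splice $y_{<p}$ with the extension witnessing $\rho_{p,u}=x$.
- If $\sigma\ge p$, splice the extension witnessing $\lambda_{p,u}=x$ with $y_{\ge p}$.
- Otherwise $M_p$ lies inside window $\sigma$, so the same offer occurs in $y'$, where $u$ is separated.

The first two cases give $x=x^*$ by (C), and the third does so by Step 4. This proves the claim.

*Counting failures.* Let $G$ be the set of shifts that are not ordinary. Since $G\subset E_\tau$, its density $g$ is at most $2\delta/\tau$. Membership in $G$ depends only on the corresponding window, so $\Pr[s\in G,\ s+d\in G]=g^2$.

Call an interval of $n$ shifts *hard* if it lies in $G$, contains a resolved shift, and has end runs of unresolved shifts totaling at least $\tau n$. Let $U$ be the union of the hard intervals. By Step 2 and the claim, the rule fails only if $0\in E\cup U$.

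Fix $\eta>0$ with $\kappa'=\kappa+2\eta<2$. Suppose $0$ lies in a component of $U$ of length at least $d+\lceil\eta n\rceil$. Then at least $\eta n$ pairs $(s,s+d)$ within distance $O(n)$ of $0$ lie in $G$. By Markov's inequality, this event has probability $O(g^2/\eta)$.

Any shorter component $V$ has length $bn$ with $1\le b\le\kappa'$. It is the union of its first and last hard intervals, $I$ and $I'$. There are three cases.

- If $I\cap I'\subset E$, then $|V\cap E|\ge(2-b)n$.
- If $I\setminus I'$ or $I'\setminus I$ lies in $E$, then $|V\cap E|\ge(b-1+\tau)n\ge\tau bn$.
- Otherwise each of these three sets contains a resolved shift. The four end runs are then disjoint, so $|V\cap E|\ge2\tau n\ge\tau bn$.

Thus $|V|\le c'|V\cap E|$, where $c'=\max\{1/\tau,\kappa'/(2-\kappa')\}$. Averaging over a long interval gives
$$\Pr[0\in E\cup U]\le c'\delta+O\big(\delta^2/(\eta\tau^2)\big).$$
Divide by $\delta$, let $\delta\to0$, and then let $\tau\uparrow t$ and $\eta\downarrow0$. ∎

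## Appendix C

**Proof of Theorem 5**

Let $k=\lfloor1/t\rfloor+1$, and choose $\tau\in(1/k,t)$ with $\kappa-1+\tau>0$. Take $J$, $\epsilon$ and the completed word $y$ as in Appendix A. Let $f$ be a deterministic predictor with error at most $\delta$, and let $f_s$ be its prediction of $X_{[s,s+n)}$ from window $s$.

Cut $[0,n)$ into $k$ intervals of length at most $w$. For a piece $[u,v]$, write $y=(y^-,y^0,y^+)$ with $y^0$ on $M_u$. On this piece, $f_{v-n+1}$ is a function $\lambda(y^-,y^0)$, and $f_u$ is a function $\rho(y^0,y^+)$. Each prediction is wrong with probability at most $\delta$, so
$$\Pr[\lambda\ne\rho]\le2\delta\ \text{ for each piece},\qquad\Pr[\rho\ne f_0\text{ on some piece}]\le(k+1)\delta. \tag{5}$$
These events depend only on the source word, so (5) also holds for the completed word.

We resample $y^-$ from a dictionary by rejection sampling, as in channel simulation [12]. Draw $J$ independent entries from $\mu$, each annotated with its $k$ values of $\lambda$. For a given piece, scan the entries $z$ with $z^0=y^0$ and $(z^-,y^0,y^+)\in T$. Accept such an entry with probability
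$$2^{-\ell H-3\epsilon n}\,\frac{\mu(z^-\mid y^0,y^+)}{\mu(z^-,y^0)},$$
which is at most $1$ by (1). Output the annotation of the first accepted entry, or zeros if there is none.

Put $\pi=\mu(T\mid y^0,y^+)$. Some entry is accepted except with probability at most $\exp(-\pi2^{2\epsilon n})$. Its left part has law $\mu(\cdot\mid y^0,y^+,T)$. Since $\mathbb E\pi\to1$, the law of $(z^-,y^0,y^+)$ is within $o(1)$ of $\mu$ in total variation.

By (5), the output therefore differs from $\rho$ on this piece with probability at most $2\delta+o(1)$. Adding the second term of (5) and the error of $f_0$, some dictionary has error at most
$$2k\delta+(k+1)\delta+\delta+o(1)\le8\delta/t+o(1).$$
Step 6 of Appendix A applies, with the random acceptance variables treated as part of the input. ∎

## Appendix D

**Proof of Theorem 6**

*Part 1.* Take $\mathcal A=\mathcal Y^\Omega$ in Appendix A. A match then means agreement on $M_p\subset[0,d)$, so the predictor never reads the completion. Minimize the empirical risk over all dictionaries and all $\ell\le d$. This class does not depend on $\mu$, $H$ or $\delta$, and the logarithm of its size is still $O(m/n)$.

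*Part 2.* The empirical law $\hat\mu$ of the unlabeled words is at expected total variation distance at most $\mu(T^c)+\sqrt{|T|2^{-nR'}}$ from the law of $Y_\Omega$. This is $o(1)$ for small $\epsilon$. Let $\mathcal A$ be the support of $\hat\mu$. Its words have positive probability and $\mu(\mathcal A)\to1$ in probability, as Step 3 requires.

Complete the inputs using $\hat\mu$, arbitrarily for unseen inputs. This changes the law of a single completed example by $o(1)$. The error of the best dictionary therefore changes by $o(1)$, and Step 6 applies conditionally on the unlabeled data.

*Part 3.* Choose $k\ge2$ with $R<(\kappa-1/k)H$. Choose block lengths $n_{j+1}=n_j^2$, with $n_1$ large. We add a third track $C'$ to the source $(B,C)$ of Appendix A.

For $n=n_j$, use the anchors (4) with $Q=n$, and put $b=\lceil n/k\rceil$ and $L=\lceil\sqrt n\rceil$. Draw independent uniform tables $\varphi_0,\dots,\varphi_{k-1}$ from $(d-b)$-words to $\{0,1\}^L$, independently for each $j$. For an anchor $a$, set
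$$\xi_i=\varphi_i\big(B_{[a-ib,\ a-ib+d-b)}\big),\qquad0\le i<k.$$
The labeling for block length $n$ writes $\xi_0$ on $[a,a+L)$ and $0$ elsewhere. On $C'$, a bracketed header starting at $a$ lists $\xi_0\oplus\xi_i$ for $1\le i<k$. As before, higher scales overwrite lower ones, and an intact header is recognized by its brackets and length.

For fixed tables, $Y=(B,C,C')$ is a stationary function of $B$ and the phases, and it contains $B$. It is therefore ergodic with entropy rate $H$.

With probability $1-o(1)$, the following all hold at block length $n_j$:

- the input window reveals the anchors;
- the output block contains one whole slot and meets no other;
- the input window contains the header of that slot intact.

The last statement uses $\kappa\ge1$, together with the bound $\sum_{j'>j}O\big((n_j+\sqrt{n_{j'}})/n_{j'}\big)=o(1)$ on the probability of meeting a higher header. Every window with shift in $[a-n,a]$ contains the argument of some $\xi_i$. Together with the header, this determines $\xi_0$. Hence the ambiguity tends to $0$, uniformly in the tables.

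Now average over the tables. Since $\lim(d-b)H/n>R$, the argument for (P3) applies. With probability $1-o(1)$, the $k$ table entries of the test anchor are used nowhere else in the training set or the test input. The header reveals only their differences, so $\xi_0$ remains uniform.

The averaged error thus tends to $1$. Since errors are at most $1$, the error tends to $1$ in probability over the tables, and hence almost surely along a subsequence. Any choice of tables in this almost sure event gives the required source. ∎
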